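# Compressed Prediction with a Projection Oracle: The Sharp Threshold Is 2 ln N

Claude

*Autonomous unpublished manuscript*

## Abstract

Output compression replaces a regression with $K$ outputs by $m\ll K$ regressions, followed by a decoding step. In the SHORE framework of Li, Chen and Wang, the decoder sees the set of admissible outputs only through its nearest-point map. We determine what decoders of this kind can achieve.

Consider any set of $N$ outputs or, more generally, any closed subset of $N$ low-dimensional subspaces. We show that $m$ Gaussian measurements and $Ke^{o(m)}$ projections recover the uncompressed regression output, with squared error asymptotically at most $m/(m-2\ln N)$ times its squared distance to the set. No decoder with subexponentially many projections has a smaller factor, even with adaptive measurements. Below $m=2\ln N$, about $Ne^{-m/2}$ projections are necessary, although exhaustive search still succeeds. With polynomially many projections we obtain the factor $m/(m-2\omega^2)$, where $\omega$ is the Gaussian width of the feasible directions. This factor is also optimal.

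The main tool is a reduction from estimating a Gaussian mean to testing it, with a sharp constant.

## 1 Introduction

A multi-output predictor often has to return a point of a structured set $\mathcal Y\subseteq\mathbb R^K$, such as a sparse portfolio or a valid combination of labels. Without compression, it computes a regression output $u\in\mathbb R^K$ and returns
$$\Pi(u)\in\arg\min_{v\in\mathcal Y}\|v-u\|.$$

Li, Chen and Wang [1] train on outputs compressed by a Gaussian matrix $\Phi\in\mathbb R^{m\times K}$, so that only $\Phi u$ is available at prediction time. Their set $\mathcal Y$ consists of the $s$-sparse vectors in an arbitrary feasible set. Their decoder is projected gradient descent, which uses $\mathcal Y$ only by calling $\Pi$. It is therefore a black-box reduction from compressed to uncompressed prediction. They prove a constant-factor guarantee for $m$ of order $s\log K$. They ask for stronger compression at little cost in accuracy, and for results on structures other than sparsity.

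These two requests lead to one question:

> *If we can predict without compression, how far can we compress, and exactly how much accuracy is lost?*

Information alone does not decide this question. One exact Gaussian measurement identifies a point of any finite set. The difficulty is to find that point with few calls to $\Pi$.

### 1.1 Contributions and Paper Organization

**1. The threshold and the exact loss.** For every set of $N$ outputs, $(2+o(1))\ln N$ measurements suffice for decoding with subexponentially many projections. Above this threshold, squared error is inflated by the factor $m/(m-2\ln N)$ (Theorem 1). The threshold and the factor are both optimal, without any complexity assumption (Theorem 3).

**2. The price of nonconvexity.** For convex sets, the threshold of constrained least squares is the squared Gaussian width $\omega^2$. For arbitrary closed sets, $2\omega^2$ measurements suffice with polynomially many projections (Theorem 2). The factor 2 cannot be reduced.

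**3. Testing implies estimation.** Suppose a test accepts $\mathcal N(u,I)$, but accepts $\mathcal N(0,I)$ only with probability $e^{-\Sigma}$. Subexponentially many calls to the test then give an estimate of $u$ with squared error about $\|u\|^2-2\Sigma$ (Theorem 4). Nothing is assumed about the structure of the test or of $u$.

Section 2 discusses earlier work, Section 3 states the results, and Section 4 lists open questions. The proofs are in Appendix A.

**Notation.** The norm $\|\cdot\|$ is Euclidean. We write $\gamma$ for the standard Gaussian measure on $\mathbb R^K$, and $g,g',g_i$ for vectors with this law. The nonempty set $\mathcal Y$ is closed, and all maps are measurable. We put $D:=\|u-\Pi(u)\|$. Constants $C,c>0$ and terms $o(1)$ may depend on fixed accuracy parameters. They never depend on $K$, $\mathcal Y$ or $u$.

## 2 Literature Review

**Computational part.** Compressed sensing was introduced to multi-label prediction in [2]; see [3] for recent work on label embeddings. Projected gradient descent has been analyzed for unions of subspaces [4], arbitrary closed sets [5], compression codes [6] and nonlinear observations [7].

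The closest result is that of Oymak, Recht and Soltanolkotabi [5]. For nonconvex sets, they prove convergence from about $32\omega^2$ measurements, which gives $64\ln N$ for $N$ points. Lower bounds for first-order methods appear in [8]. *We obtain the optimal constants, and our lower bound covers every algorithm that accesses the set by projection.*

**Statistical part.** For convex sets, the threshold $\omega^2$ and the corresponding error formula are known [9, 10]. Two particular structures already show the constant $2\ln N$. The threshold of $\ell_1$ minimization for very sparse vectors is $2s\ln(K/s)$ [11]. Our error formula also corresponds to the threshold rate for iterative decoding of sparse superposition codes with constant power [12].

Donoho, Johnstone and Montanari [13] relate the thresholds of approximate message passing to denoising risk. Metzler, Maleki and Baraniuk [14] apply this to general denoisers. Berthier, Montanari and Nguyen [15] prove the underlying state evolution for Lipschitz denoisers. Our Theorem 5 is a version of this principle for arbitrary randomized denoisers, proved by Bolthausen's conditioning technique [16].

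A denoising risk of $2\sigma^2\ln N$ follows from the I-MMSE identity [17] if one can compute posterior means, which are sums over all $N$ points. *We reach the same constant using only nearest points, on every set.*

**Specific results behind the proofs.** The denoiser in Theorem 2 is the Q-aggregation estimator of Dai, Rigollet and Zhang [18]. Theorem 4 draws on four earlier ideas:

- the relation between Gaussian estimation and principal eigenvalues [19];
- the conversion of distinguishers into predictors [20];
- repeated sampling of surviving random walks [21];
- Föllmer's drift [22].

*The new step repeatedly sharpens a test, paying for each increase in query cost with a much larger decrease in estimation error.*

## 3 Main Results

### 3.1 Two-Stage Framework

**Training stage.** Let $X$ and $Y$ be the input and output matrices of an arbitrary sample, with $XX^\top$ invertible. The uncompressed and compressed least-squares regressors are
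$$\widehat Z=YX^\top(XX^\top)^{-1},\qquad \widehat W=\Phi\widehat Z.$$

**Prediction stage.** For a new input $x$, put $u=\widehat Zx$. The decoder receives $\Phi$ and $\widehat Wx=\Phi u$. It may call $\Pi$ at any points, and it returns $w\in\mathbb R^K$. We count the calls and compare $\|w-u\|$ with $D$.

**Assumption 1.** The entries of $\Phi$ are i.i.d. $\mathcal N(0,1/m)$ and independent of $(\mathcal Y,u)$.

**Assumption 2.** The set $\mathcal Y$ lies in a union of $N$ linear subspaces, each of dimension at most $s$, where $s\ge1$.

A set of $N$ points satisfies Assumption 2 with $s=1$. In the setting of [1], $N$ is the number of admissible supports. The decoder is not told the subspaces.

**Remark 1.** The vector $w$ need not lie in $\mathcal Y$. One more call gives a feasible prediction, and for every true output $y\in\mathcal Y$,
$$\|\Pi(w)-y\|\le2\|w-u\|+2\|u-y\|,\qquad D\le\|u-y\|.$$
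The bounds below therefore also control the loss of a feasible predictor. The sharp factors refer to $w$.

### 3.2 Worst-Case Analysis for Arbitrary Samples

**Theorem 1.** *For every $\epsilon\in(0,1)$ there are a constant $C$ and a randomized decoder with the following property. Suppose Assumptions 1 and 2 hold, $m\ge Cs$, and $2\ln N\le(1-\epsilon)m$. Given $R\ge\|u\|$ and an integer $1\le J\le e^{\sqrt m/4}$, the decoder makes at most $JKe^{\epsilon m}$ calls. With probability at least $1-e^{-\sqrt m/4}$, it returns $w$ with*
$$\|w-u\|^2\le\Big(\frac{m}{m-2\ln N}+\epsilon\Big)D^2+4^{-J}R^2 .$$

In particular, if $\mathcal Y$ is finite and $u\in\mathcal Y$, then $\Pi(w)=u$ once $2^{-J}R$ is less than half the minimum distance of $\mathcal Y$.

The next result needs no assumption on the closed set $\mathcal Y$.

**Definition 1.** The *width* of $\mathcal Y$ at $y\in\mathcal Y$ is
$$\omega(y):=\mathbb E\sup_{v\in\mathcal Y\setminus\{y\}}\frac{\langle g,v-y\rangle_+}{\|v-y\|},$$
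where an empty supremum is zero.

**Theorem 2.** *For every $\epsilon\in(0,1)$ there are a constant $C$ and a randomized decoder with the following property. Suppose Assumption 1 holds, $m\ge C$ and $\|u\|\le1$. Fix $y\in\mathcal Y$ with $2\omega(y)^2\le(1-\epsilon)m$. The decoder makes at most $K^2m^C$ calls. With probability at least $1-1/m$, it returns $w$ with*
$$\|w-u\|^2\le\frac{m}{m-2\omega(y)^2}\,\|u-y\|^2+\epsilon .$$

A set of $N$ points has $\omega(y)^2\le2\ln N$. Thus $(4+o(1))\ln N$ measurements always suffice with polynomially many calls.

### 3.3 A Matching Lower Bound

Here the algorithm may choose each of its $m$ linear measurements of $u$ adaptively. It may interleave them with calls to $\Pi$, and it may use unlimited computation.

**Theorem 3.** *Fix $\kappa>0$ and $\alpha\in(0,1]$ with $\alpha<\kappa$. Let $m\to\infty$, $K=m^2$ and $N=\lfloor e^{\kappa m/2}\rfloor$. There is a distribution of instances $(\mathcal Y,y,u)$, with $y\in\mathcal Y$ and $|\mathcal Y|\le N$, such that with probability $1-o(1)$,*
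$$\|u\|\le1,\qquad\|u-y\|^2\le1-\alpha,\qquad2\omega(y)^2\le(\kappa+o(1))m .$$
*Fix $c<(\sqrt\kappa-\sqrt\alpha)^2/2$. Every algorithm with $m$ measurements and at most $e^{cm}$ calls has $\|w-u\|^2\ge1-o(1)$ with probability $1-o(1)$. If $\alpha=1$, then $u=y$, and the same conclusion holds for every $c<(\kappa-1)/2$.*

For $\kappa<1$, letting $\alpha$ approach $\kappa$ shows that no factor below $1/(1-\kappa)$ is possible. This matches Theorems 1 and 2. For $\kappa>1$, even noiseless decoding needs $Ne^{-m/2-o(m)}$ calls.

**Remark 2.** The obstruction is computational. For fixed $x\ne0$, we have $\mathbb P(\|\Phi x\|\le t\|x\|)\le(\sqrt e\,t)^m$. Take $t=N^{-1/m}/2$ and a union bound over $N$ points. With probability $1-o(1)$, the minimizer $\widehat y$ of $\|\Phi v-\Phi u\|$ over $v\in\mathcal Y$ then satisfies $\|\widehat y-u\|\le4N^{1/m}D$. So the exact prediction problem of [1] has a bounded error factor for every fixed $\kappa$.

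### 3.4 From Testing to Denoising to Decoding

Theorem 1 rests on two reductions.

**Theorem 4 (testing to estimation).** *For every $\epsilon\in(0,1/10)$ there are a constant $C$ and a randomized algorithm with the following property. Let $n\ge C$ and $\|u\|^2\le n$. Let $S\subseteq\mathbb R^K$ satisfy*
$$\mathbb P(u+g\in S)\ge1-\epsilon,\qquad\gamma(S)=e^{-\Sigma}.$$
*The algorithm receives $n$ and independent samples $z\sim\mathcal N(u,I)$ and $z'\sim\mathcal N(u,I/\epsilon)$. It makes at most $Ke^{8\epsilon n}$ membership queries to $S$. With probability at least $n^{-C}$, it returns $w$ with*
$$\|w-u\|^2\le\|u\|^2-2\Sigma+8\epsilon n .$$

The proof has three parts.

1. If one small Ornstein–Uhlenbeck step from $z$ rarely passes a test, the rare steps that pass reveal the direction of $u$.
2. The original test may lack this property. However, hypercontractivity shows that a *long* walk rarely stays in $S$.
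3. The survival exponent of that walk must grow quickly at some time. Testing for survival up to that time gives a better one-step test, at a cost much smaller than the improvement.

The second reduction accepts any randomized denoiser $\mathsf{Den}(\cdot,\sigma)$, including a discontinuous one that rarely succeeds.

**Theorem 5 (denoising to decoding).** *For all $\epsilon\in(0,1)$ and $C_1>0$ there is a constant $C$ with the following property. Suppose Assumption 1 holds, $m\ge C$, $\|u\|\le1$, $A\ge0$ and $0\le\kappa\le1-\epsilon$. Suppose that, whenever $\epsilon^2/9\le m\sigma^2\le5$,*
$$\mathbb P\big(\|\mathsf{Den}(u+\sigma g,\sigma)-u\|^2\le A+\kappa m\sigma^2\big)\ge m^{-C_1}.\tag{1}$$
*Then for every $\tau\in[e^{-\sqrt m},1/m]$, Algorithm 1 calls $\mathsf{Den}$ at most $\tau^{-C}$ times. With probability at least $1-\tau$, its output satisfies*
$$\|w-u\|^2\le\frac A{1-\kappa}+\epsilon .$$

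> **Algorithm 1: Decoding with an arbitrary denoiser**
>
> Set $\beta=\epsilon^2/9$, $T=\lceil\epsilon^{-1}\ln(3/\epsilon)\rceil$ and $k=\lfloor\beta m/(2T)\rfloor$. Split $\sqrt m\,\Phi$ into blocks $G_1,G_1',\dots,G_T,G_T'$ of $k$ rows each, and a block $G$ containing the remaining $m_0$ rows. Write $\xi_t=u-w_t$. The product of any block with $\xi_t$ can be computed from $\Phi u$. Gram–Schmidt skips dependent vectors.
>
> Start with $w_1=0$. For $t=1,\dots,T$:
>
> 1. Orthonormalize $G\xi_1,\dots,G\xi_t$ to obtain $\ell_1,\dots,\ell_r$.
> 2. Orthonormalize $G_t\xi_1,\dots,G_t\xi_t$ to obtain $\ell'_1,\dots,\ell'_r$. Let $\widehat c_i$ be $\langle\ell'_i,G_t\xi_t\rangle/\sqrt k$, rounded to a multiple of $1/m$.
> 3. Set $z_t=w_t+m_0^{-1/2}\sum_i\widehat c_i\,G^\top\ell_i$ and $\sigma_t^2=\|\widehat c\|^2/m_0+\beta/m$.
> 4. Compute $\lceil\tau^{-C_2}\rceil$ candidates $\mathsf{Den}(z_t+\sqrt{\beta/m}\,g,\sigma_t)$, each with fresh randomness. Here $C_2$ is a large constant. Add $w_t$ to the candidates.
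> 5. Let $w_{t+1}$ be the candidate $w$ that minimizes $\|G'_t(u-w)\|$.
>
> **Output:** $w_{T+1}$.

## 4 Conclusion and Future Directions

For decoders that make subexponentially many projections, the compression threshold is $2\ln N$ and the error factor is $m/(m-2\ln N)$. In terms of Gaussian width the threshold is $2\omega^2$, and polynomially many projections attain it.

The decoder of Theorem 1 has very large constants and is not intended for practical use, so we report no experiments. Three questions remain open.

1. Can polynomially many projections attain $2\ln N$? Our results place that threshold between $2\ln N$ and $4\ln N$.
2. What is the sharp threshold when one matrix must work for all $u$ simultaneously?
3. Theorem 3 is a worst-case statement about black-box access. For which explicitly given sets can an efficient decoder do better?

## A Appendix

We prove the two reductions first. Facts (F1)–(F3) and Lemmas 1 and 2 are in Appendix A.6.

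### A.1 Proof of Theorem 4

Define the constants
$$\delta=\tfrac12e^{-4/\epsilon^2},\quad k_0=\Big\lceil\frac{2\epsilon}\delta\Big\rceil,\quad\eta=\frac\epsilon{k_0},\quad H=\Big\lceil\frac3{\epsilon\eta}\Big\rceil,\quad\varrho=\frac{1-\eta}{1+\eta},\quad\varsigma=\sqrt{1-\varrho^2}.$$
Then $(1-\varrho)/(1+\varrho)=\eta$ and $(1-\varrho)/\varsigma=\sqrt\eta$. Put
$$Pf(x)=\mathbb Ef(\varrho x+\varsigma g),\qquad\mu=\mathcal N(u,I),\qquad\Delta=n^{2/3}.$$
We take $n$ large in terms of $\epsilon$.

A *test* is a randomized procedure that accepts or rejects a point. We identify it with its acceptance probability $a:\mathbb R^K\to[0,1]$. Its *cost* is the maximum number of membership queries it makes.

**Step-1. The gain of a test.** Let $f:\mathbb R^K\to[0,1]$ be nonzero on a set of positive measure. Define its *gain* $\theta(f)\ge0$ as the lower median of $-\ln Pf(z)$ for $z\sim\mu$.

By Lemma 1, $\sqrt{-2\ln Pf}$ is $(\varrho/\varsigma)$-Lipschitz. By (F1), it is within $n^{1/8}$ of its median with probability $1-o(1)$. Hence, uniformly in $f$,
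$$\theta(f)\le2n\quad\Longrightarrow\quad\mu\{|\ln Pf+\theta(f)|\le\Delta\}=1-o(1).\tag{2}$$

We also claim that
$$\mathbb E_\mu f\ge\tfrac12\quad\Longrightarrow\quad\theta(f)\le\eta n.\tag{3}$$
The step $z\mapsto\varrho z+(1-\varrho)u+\varsigma g$ preserves $\mu$. So $\mathbb E_gf(\varrho z+(1-\varrho)u+\varsigma g)\ge1/4$ on a set of $\mu$-measure at least $1/4$. On that set, Lemma 1 gives $\sqrt{-2\ln Pf(z)}\le\sqrt{\eta n}+2$. Concentration then yields $\sqrt{2\theta(f)}\le\sqrt{\eta n}+2+n^{1/8}$, which proves (3).

**Step-2. A long walk rarely survives.** Let $a\le\mathbb 1_S$ be a test with $\mathbb E_\mu a\ge1-2\epsilon$, and suppose that
$$\theta:=\theta(a)<\eta(\Sigma-\epsilon n).\tag{4}$$
Choose a power of two $M\in[e^\theta,2e^\theta)$.

Define a walk as follows. At $x$, draw $M$ independent proposals $\varrho x+\varsigma g$ and test each with $a$. Move to the first accepted proposal, and die if there is none. Let $p_j(x)$ be the probability of surviving $j$ steps from $x$. Then $p_0=1$ and
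$$p_j=\phi\cdot P(ap_{j-1}),\qquad\phi:=\frac{1-(1-Pa)^M}{Pa}\in\Big[\tfrac12\min\{M,1/Pa\},\,M\Big].\tag{5}$$
Put $e_j=\theta(ap_{j-1})-\theta$. Then $0=e_1\le e_2\le\cdots$.

For $f$ supported on $S$, Hölder's inequality gives
$$\|f\|_{L^{1+\varrho}(\gamma)}\le\gamma(S)^{\eta/2}\|f\|_{L^2(\gamma)}.$$
By (F3), the operator $\mathbb 1_SP\mathbb 1_S$ therefore has norm at most $e^{-\eta\Sigma}$ on $L^2(\gamma)$.

By (5), $P(ap_H)\le M^HP(\mathbb 1_SP\mathbb 1_S)^H\mathbb 1_S$. Also $\|d\mu/d\gamma\|_{L^2(\gamma)}=e^{\|u\|^2/2}$. Cauchy–Schwarz and (4) give
$$\mathbb E_\mu P(ap_H)\le e^{n/2}(Me^{-\eta\Sigma})^H\le2^He^{n/2-H\eta\epsilon n}\le2^He^{-5n/2}.$$
Markov's inequality now gives $\theta(ap_H)\ge2n$. Since $\theta\le n$ by (3),
$$e_{H+1}\ge n.\tag{6}$$

**Step-3. Sharpening the test.** We have $(1+\eta/\epsilon)^H\delta n\le e^{4/\epsilon^2}\delta n=n/2$. By (6), the sequence $e_j+\delta n$ must therefore grow by a factor of at least $1+\eta/\epsilon$ at some step. Let $j\le H$ be the first such step. Then
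$$e_j\le n/2,\qquad e_{j+1}-e_j\ge\frac\eta\epsilon(e_j+\delta n).\tag{7}$$

Choose a power of two $B\in[e^{e_j+3\Delta},2e^{e_j+3\Delta})$. The new test $a'$ accepts $x$ if $a$ accepts $x$ and at least one of $B$ independent walks from $x$ survives $j$ steps. Thus
$$a'=a\cdot\big(1-(1-p_j)^B\big).$$
Its cost is at most $2HBM$ times the cost of $a$.

Apply (2) to $a$ and to $ap_{j-1}$. By (5), $p_j\ge\frac12e^{-e_j-2\Delta}$ with $\mu$-probability $1-o(1)$. Consequently,
$$\mathbb E_\mu a'\ge\mathbb E_\mu a-o(1).\tag{8}$$

On the other hand, $a'\le Bap_j$ and $\ln B\le e_j+4\Delta$. Using (7),
$$\theta(a')-\theta\ \ge\ e_{j+1}-\ln B\ \ge\ \frac\eta\epsilon\Big(\ln B+\frac{\delta n}2\Big).\tag{9}$$

**Step-4. Iteration and total cost.** Start from $a=\mathbb 1_S$, and repeat Steps 2 and 3 while (4) holds. During the first $k_0+1$ rounds, (8) keeps the acceptance probability above $1-2\epsilon$. So (3) keeps the gain in $[0,\eta n]$. Summing (9) over these rounds gives
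$$\sum_{\rm rounds}\Big(\ln B+\frac{\delta n}2\Big)\le\epsilon n.$$
Hence there are at most $k_0$ rounds, and
$$\sum\ln B\le\epsilon n,\qquad\sum\ln M\le k_0(\eta n+1)=\epsilon n+k_0.\tag{10}$$

The final test $a$ has cost at most $(2eH)^{k_0}e^{2\epsilon n}$, and
$$\mathbb E_\mu a\ge1-2\epsilon,\qquad\eta(\Sigma-\epsilon n)\le\theta(a)\le\eta n.\tag{11}$$

This test is specified by at most $k_0$ triples $(M,j,B)$. There are only $n^{O(1)}$ such specifications satisfying (10). The algorithm picks one uniformly at random. From now on we condition on the correct choice.

**Step-5. Extracting an estimate.** Put $\lambda=e^{-\eta n}$ and $f=\lambda+(1-\lambda)a$. For $0\le t<1$, define
$$h_z(t,x)=\mathbb E_gf\big(\varrho z+\varsigma(x+\sqrt{1-t}\,g)\big).$$
Let $X_t=t\sqrt\eta\,u+W_t$, where $W$ is a Brownian motion independent of $z$. Define
$$\widehat u_t=\eta^{-1/2}\,\nabla_x\ln h_z(t,X_t).$$

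Since $\partial_th_z+\frac12\sum_i\partial_i^2h_z=0$, Itô's formula shows that $\ln h_z(t,X_t)$ has drift
$$\frac\eta2\big(\|u\|^2-\|\widehat u_t-u\|^2\big).$$
Its martingale part has a bounded integrand on each interval $[0,t_1]$ with $t_1<1$.

As $t\uparrow1$, we have $h_z(t,X_t)\to f(\varrho z+\varsigma X_1)$ almost surely. This follows from martingale convergence under Wiener measure, to which the law of $X$ is equivalent. Moreover, $\varrho z+\varsigma X_1\sim\mu$. Bounded and monotone convergence give
$$\frac\eta2\int_0^1\big(\|u\|^2-\mathbb E\|\widehat u_t-u\|^2\big)\,dt=\mathbb E_\mu\ln f-\mathbb E_\mu\ln Pf .$$

By concavity, $\ln f\ge(1-a)\ln\lambda$. So $\mathbb E_\mu\ln f\ge-2\epsilon\eta n$. Since $Pf\le\min\{1,\lambda+Pa\}$, (2) and (11) give $-\mathbb E_\mu\ln Pf\ge\eta(\Sigma-\epsilon n)-o(n)$. Therefore
$$\int_0^1\mathbb E\|\widehat u_t-u\|^2dt\le\|u\|^2-2\Sigma+6\epsilon n+o(n).\tag{12}$$

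The right side of (12) is at most $2n$. Choose $t$ uniformly in $[0,1]$. By Markov's inequality, with probability at least $\epsilon/3$, the squared error exceeds that right side by at most $\epsilon n$.

It remains to compute $\widehat u_t$. Because $\eta\le\epsilon$, we can generate $X_t$ from the second sample as
$$t\sqrt\eta\,z'+\sqrt{t-t^2\eta/\epsilon}\;g'.$$
Write $F(g)=f(\varrho z+\varsigma(X_t+\sqrt{1-t}\,g))$. Then
$$\widehat u_t=\frac{\mathbb E[gF(g)]}{\sqrt{\eta(1-t)}\;\mathbb EF(g)}.$$

Estimate both expectations from $\lceil Ke^{5\eta n}\rceil$ runs of the test. Each estimate has root mean square error at most $e^{-5\eta n/2}$. Both $\mathbb EF$ and its estimate are at least $\lambda$, and $\|\mathbb E[gF]\|\le1$. The resulting error in $\widehat u_t$ therefore tends to zero in probability. The total number of queries is at most $Ke^{8\epsilon n}$. ∎

### A.2 Proof of Theorem 5

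Put $\Lambda=\ln(1/\tau)\in[\ln m,\sqrt m]$. Call an event *likely* if it fails with probability at most $\tau^2$. We use a bounded number of likely events, so together they fail with probability at most $\tau$. We maintain $\|\xi_t\|\le1+o(1)$ by induction.

**Step-1. Each new direction is observed in fresh noise.** Let $q_1,q_2,\dots$ be the Gram–Schmidt vectors of $\xi_1,\xi_2,\dots$. With $u$ fixed, everything the algorithm learns about $G$ is determined by the products $Gq_i$ and $G^\top\ell_i$.

Condition on the history at the moment $q_i$ is determined. By induction and orthogonal invariance, the block of $G$ from $\{q_j:j<i\}^\perp$ to $\{\ell_j:j<i\}^\perp$ is still standard Gaussian.

First reveal $Gq_i$. Its component orthogonal to the earlier $\ell_j$ is $\chi_i\ell_i$, where $\chi_i^2$ is chi-squared with $m_0-i+1$ degrees of freedom. In particular, the two Gram–Schmidt processes almost surely skip the same indices.

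Next reveal $G^\top\ell_i$. It is orthogonal to $q_j$ for $j<i$, because $Gq_j\in\operatorname{span}(\ell_1,\dots,\ell_j)$. Its coefficient on $q_i$ is $\chi_i$, and its remaining part is a fresh Gaussian. After adding independent Gaussian coordinates, we can write
$$G^\top\ell_i=\chi_iq_i+g_i-\sum_{j\le i}\langle g_i,q_j\rangle q_j .$$
Here $g_1,\dots,g_T$ are i.i.d., and $g_i$ is independent of $q_1,\dots,q_i$. Unused indices receive independent copies. So it is likely that, for all $i$,
$$\|G^\top\ell_i-\sqrt{m_0}\,q_i-g_i\|\le C\sqrt\Lambda.\tag{13}$$

**Step-2. The vector $z_t$ is close to a Gaussian observation.** Write $\xi_t=\sum_{i\le r}c_iq_i$. Given the history, $G_t[q_1\cdots q_r]$ is a standard Gaussian matrix.

Let $U$ be the triangular factor in its QR decomposition. Then $U_{ii}^2$ is chi-squared with $k-i+1$ degrees of freedom, and the entries above the diagonal are standard Gaussian. Before rounding, $\widehat c=Uc/\sqrt k$. So it is likely that $\|\widehat c-c\|\le C\sqrt{\Lambda/m}$. Together with (13), this gives
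$$\Big\|z_t-u-m_0^{-1/2}\sum_i\widehat c_ig_i\Big\|\le C\sqrt{\Lambda/m}.\tag{14}$$
Since $m_0\ge(1-\beta)m$, we also have
$$m\sigma_t^2\le\|\xi_t\|^2+3\beta+o(1).\tag{15}$$

**Step-3. Some candidate is good.** After padding with zeros, $\widehat c$ lies in the grid
$$\mathcal G=\{b\in m^{-1}\mathbb Z^T:\|b\|\le2\},\qquad|\mathcal G|\le(5m)^T.$$
For $b\in\mathcal G$, put $\sigma_b^2=\|b\|^2/m_0+\beta/m$. This value is in the range covered by (1). Define
$$f_b(x)=\mathbb P\big(\|\mathsf{Den}(x+\sqrt{\beta/m}\,g,\sigma_b)-u\|^2\le A+\kappa m\sigma_b^2\big).$$
By Lemma 1, $\varphi_b:=\sqrt{-2\ln f_b}$ is $\sqrt{m/\beta}$-Lipschitz.

The variable $V_b=\varphi_b(u+m_0^{-1/2}\sum_ib_ig_i)$ is therefore an $O(1)$-Lipschitz function of $(g_1,\dots,g_T)$. By (1), $\mathbb Ee^{-V_b^2/2}\ge m^{-C_1}$. Hence $V_b\le\sqrt{2\ln(2m^{C_1})}$ with probability at least $m^{-C_1}/2$.

By (F1), the median of $V_b$ is $O(\sqrt{\ln m})$. Applying (F1) again, with a union bound, shows that $\max_{b\in\mathcal G}V_b\le C\sqrt\Lambda$ is likely.

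This bound covers the data-dependent choice $b=\widehat c$. By (14), $f_{\widehat c}(z_t)\ge\tau^{C_3}$ for a constant $C_3$ that does not depend on $C_2$. Take $C_2=C_3+1$. It is then likely that some candidate has squared error at most $A+\kappa m\sigma_t^2$.

**Step-4. Selection and recursion.** The block $G'_t$ is independent of the candidates. By (F2), it is likely that $G'_t/\sqrt k$ preserves the norms of all their errors up to a factor $1+O(\sqrt{\Lambda/m})=1+o(1)$.

Since $w_t$ is a candidate, the induction hypothesis persists. By (15),
$$\|\xi_{t+1}\|^2\le A+\kappa\|\xi_t\|^2+3\beta+o(1).$$
After $T$ iterations,
$$\|\xi_{T+1}\|^2\le\frac{A+3\beta}{1-\kappa}+\kappa^T+o(1)\le\frac A{1-\kappa}+\epsilon.\qquad∎$$

### A.3 Proof of Theorem 1

Write $y=\Pi(u)$.

**Step-1. A denoiser with constant $2\ln N$.** Suppose $\|u\|\le1$. Fix $\zeta\in(0,1/10)$, and let $x=u+\sigma g$ with $\sigma$ small in terms of $\zeta$.

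The vectors $x+\sigma\sqrt\zeta\,g'$ and $x-\sigma g'/\sqrt\zeta$ are independent and have mean $u$. Their covariances are $\sigma_1^2I$ and $\sigma_1^2I/\zeta$, where $\sigma_1^2=(1+\zeta)\sigma^2$. Divide all lengths by $\sigma_1$ and put $n=\sigma_1^{-2}$, so that $\|u\|^2\le n$.

The denoiser returns $0$ with probability $1/2$. If $\|u\|^2-D^2\le2\zeta n$, this output has squared error at most $D^2+2\zeta n$. So assume the opposite, which implies $\|y\|\le2\sqrt n$.

With the remaining probability, the denoiser guesses an integer $L\in[0,n]$ uniformly. With probability at least $1/(n+1)$, the guess satisfies
$$\zeta n\le\|u\|^2-D^2-L\le2\zeta n .$$
Define
$$S=\{z:\|z\|^2-\|z-\Pi(z)\|^2\ge L\}.$$
One projection decides membership in $S$. For $z=u+g$,
$$\|z\|^2-\|z-\Pi(z)\|^2\ge\|z\|^2-\|z-y\|^2=\|u\|^2-D^2+2\langle g,y\rangle .$$
Thus $\mathbb P(u+g\in S)=1-o(1)$.

If $z\in S$, then its projection onto one of the $N$ subspaces has squared norm at least $L$. The Chernoff bound for a chi-squared variable gives
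$$\gamma(S)\le N\zeta^{-s/2}e^{-(1-\zeta)L/2}.$$
Hence $2\Sigma\ge\|u\|^2-D^2-3\zeta n-2\ln N-s\ln(1/\zeta)$.

Apply Theorem 4 with parameter $\zeta$, and return to the original units. With probability at least $n^{-O(1)}$, and with at most $Ke^{8\zeta/\sigma^2}$ calls, the squared error is at most
$$D^2+(1+\zeta)\sigma^2\big(2\ln N+s\ln(1/\zeta)\big)+11\zeta.\tag{16}$$

**Step-2. Decoding at one scale.** Take $\zeta=\epsilon^3/144$ and $\kappa=2\ln N/m$. For $\epsilon^2/9\le m\sigma^2\le5$ and $m\ge Cs$, the bound (16) is at most $D^2+17\zeta+\kappa m\sigma^2$. Each run of the denoiser uses at most $Ke^{\epsilon m/2}$ calls. Theorem 5 with $\tau=e^{-\sqrt m}$ gives the following statement.

> $(\ast_\epsilon)$ If $\|u\|\le1$, $2\ln N\le(1-\epsilon)m$ and $m\ge C(\epsilon)s$, then $Ke^{\epsilon m}$ calls yield
> $$\|w-u\|^2\le\frac m{m-2\ln N}D^2+2\epsilon$$
> with probability at least $1-e^{-\sqrt m}$.

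On all other inputs, we stop the procedure when it reaches this call budget. It remains to remove the additive error while reusing the same matrix.

**Step-3. Preparation.** Reserve $\lceil\beta_0m\rceil$ rows for a final selection. Let $\Phi_1$ consist of the other $m_1$ rows, rescaled to variance $1/m_1$. Choose the constant $\beta_0\le1/4$ so small that
$$2\ln N\le(1-\epsilon/2)m_1,\qquad\Gamma:=\frac{m_1}{m_1-2\ln N}\le\frac m{m-2\ln N}+\frac\epsilon4 .$$

Enlarge each of the $N$ subspaces by $u$, and apply (F2) with $t=(1-\epsilon/8)\sqrt{m_1}$. With probability at least $1-2e^{-\epsilon m_1/8}$,
$$\frac\epsilon{16}\|v-u\|\le\|\Phi_1(v-u)\|\le2\|v-u\|\qquad\text{for all }v\in\mathcal Y.\tag{17}$$

Fix $\alpha_1>0$ with
$$\frac{32}\epsilon\big(2\sqrt{2/\epsilon+1}+1\big)\alpha_1\le\frac12 .$$
Let $\alpha_2\le\epsilon/8$ be a sufficiently small multiple of $\beta_0\epsilon^4$. Put $\alpha_3=\epsilon\alpha_1^2\alpha_2/200$.

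**Step-4. Restarting from a point that depends on $\Phi_1$.** Fix a deterministic $\rho\ge D$. Put $\nu=\rho/\sqrt{\alpha_2m}$ and $R'=5\nu\sqrt m$.

A *trial from $v$* computes $v'=\Pi(v+\nu g)$. It then runs $(\ast_{\alpha_3})$ with the matrix $\Phi_1$, the set $(\mathcal Y-v')/R'$ and the target $(u-v')/R'$, and transforms the output back. The translated set satisfies Assumption 2 with $s+1$ in place of $s$. Call the trial *good* if its output satisfies
$$\|w-u\|^2\le\Gamma D^2+\frac\epsilon4\alpha_1^2\rho^2.\tag{18}$$

Consider first a hypothetical trial from $u$. Its center $v'$ is independent of $\Phi_1$. By (F1), with probability $1-e^{-cm}$, the projection of $g$ onto each of the $N$ subspaces enlarged by $y$ has norm at most $2\sqrt m$. Optimality of $v'$ then gives
$$\|v'-u\|^2-D^2\le2\nu\langle g,v'-y\rangle\le4\nu\sqrt m\,\big(\|v'-u\|+D\big).$$
So $\|v'-u\|\le D+4\nu\sqrt m\le R'$. By $(\ast_{\alpha_3})$, this trial is good with probability at least $1-2e^{-\sqrt{m_1}}$.

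By Markov's inequality, outside a set of matrices $\Phi_1$ of probability $4e^{-\sqrt{m_1}}$, the trial from $u$ is good with conditional probability at least $1/2$. Fix such a matrix. By Lemma 1, for *every* $v$ with $\|v-u\|\le\rho$, a trial from $v$ is good with probability at least
$$\exp\big(-\tfrac12(\sqrt{\alpha_2m}+2)^2\big)\ge e^{-\alpha_2m}.\tag{19}$$

**Step-5. All scales.** Put $\rho_j=2^{-j}R$ and $v_0=0$. For $j=0,\dots,J$, the decoder does the following.

1. Run $\lceil e^{2\alpha_2m}\rceil$ trials from $v_j$ with $\rho=\rho_j$, and store all outputs.
2. Among the projections of these outputs onto $\mathcal Y$, let $v_{j+1}$ minimize $\|\Phi_1(v-u)\|$.

It also stores $0$. It finally returns the stored vector with the smallest residual on the reserved rows. The total number of calls is at most $JKe^{\epsilon m}$.

Assume that (17) holds and that (19) holds at every scale $\rho_j\ge D$. Whenever $\max\{D,\|v_j-u\|\}\le\rho_j$, some trial at scale $j$ is good, except with probability $\exp(-e^{\alpha_2m})$.

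Suppose also that $D\le\alpha_1\rho_j$. We have $\|\Pi(w)-u\|\le2\|w-u\|+D$ and $\Gamma\le2/\epsilon$. So (17), (18) and the choice of $\alpha_1$ give $\max\{D,\|v_{j+1}-u\|\}\le\rho_{j+1}$.

If $D\le R$, this induction continues until $D>\alpha_1\rho_j$ or $j=J$. In either case, (18) provides a stored vector with squared error at most
$$(\Gamma+\epsilon/4)D^2+\tfrac14\,4^{-J}R^2.$$
If $D>R$, the stored vector $0$ satisfies this bound.

The stored vectors are independent of the reserved rows. By (F2) and the choice of $\alpha_2$, the final selection increases squared error by a factor of at most $1+\epsilon^2/8$, except with probability $e^{-cm}$. This gives the stated error bound. The total failure probability is at most
$$4(J+1)e^{-\sqrt{m_1}}+e^{-cm}\le e^{-\sqrt m/4}.\qquad∎$$

### A.4 Proof of Theorem 2

**Step-1. Q-aggregation by projections.** Given $z$, let $\pi$ be a finitely supported distribution on $\mathcal Y$, with $V\sim\pi$ and mean $w$. Following [18], define
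$$Q(\pi)=\tfrac12\|w-z\|^2+\tfrac12\mathbb E\|V-z\|^2 .$$
For $v\in\mathcal Y$, put $\mathrm{gap}(v)=Q(\pi)+\frac12\|v-w\|^2-\|v-z\|^2$. Expanding the squares gives
$$Q\big((1-t)\pi+t\delta_v\big)=Q(\pi)-t\,\mathrm{gap}(v)+\tfrac{t^2}2\|v-w\|^2 .$$
The gap is maximized by $v=\Pi(2z-w)$.

Start from $\pi=\delta_{\Pi(z)}$. Repeatedly move toward the maximizer by exact line search, until its gap is at most $\zeta:=\epsilon^2/4$.

Put $r=\|z-\Pi(z)\|$. Throughout the iteration, $\|w-z\|^2\le Q(\pi)\le r^2$. Comparing $v$ with $\Pi(z)$ gives $\|v-(2z-w)\|\le2r$, and hence $\|v-w\|\le4r$. Each step therefore decreases $Q$ by at least $\min\{\zeta/2,\zeta^2/(32r^2)\}$. So the procedure stops after $O(1+r^4/\zeta^2)$ calls.

At termination, $\mathrm{gap}(y)\le\zeta$. This is equivalent to
$$\|w-z\|^2+\tfrac12\mathbb E\|V-y\|^2\le\|y-z\|^2+\zeta.\tag{20}$$

**Step-2. The denoising error.** Let $z=u+\sigma g$, and let $W$ be the supremum in Definition 1. By (20),
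$$\|w-u\|^2\le\|y-u\|^2+\zeta+\mathbb E\big[2\sigma W\|V-y\|-\tfrac12\|V-y\|^2\big]\le\|y-u\|^2+\zeta+2\sigma^2W^2 .$$

Suppose $\|u-y\|\le1$ and $m\sigma^2\le5$. By (F1) and Markov's inequality, with probability at least $1/2$ we have both $W\le\omega(y)+2$ and $r^2=O(K)$. We can therefore stop the procedure after $O(K^2)$ calls. To cover the case $\|u-y\|>1$, the denoiser returns $0$ with probability $1/2$.

Since $\sigma^2\omega(y)=o(1)$, condition (1) holds with $\kappa=2\omega(y)^2/m$ and $A=\|u-y\|^2+2\zeta$. Theorem 5, with parameter $\epsilon/2$ and $\tau=1/m$, completes the proof. ∎

### A.5 Proof of Theorem 3

**Step-1. The instance.** Let $\mathcal Y_0$ be the set from Lemma 2, scaled to the sphere of radius $\sqrt\alpha(\sqrt K-\ln m)$. There is $r>0$ with $r^2=(\kappa-o(1))m$ such that
$$\max_{v\in\mathcal Y_0}\langle q,v\rangle\ge\sqrt\alpha\,r\|q\|\qquad\text{for all }q.\tag{21}$$
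Draw independent $g_1,g_2$ and set
$$y=\sqrt\alpha\,g_1,\qquad u=y+\sqrt{1-\alpha}\,g_2,\qquad\mathcal Y=\mathcal Y_0\cup\{y\}.$$
Ties are broken lexicographically. The final instance is obtained by dividing all lengths by $\sqrt K+\ln m$. The bounds on $\|u\|$ and $\|u-y\|$ then follow from (F1). Below we work before this rescaling.

With probability $1-o(1)$, we have $\max_{v\in\mathcal Y_0}|\langle v,y\rangle|=O(\sqrt{Km})=o(K)$. Hence $\|v-y\|^2=(2+o(1))\alpha K$ for all $v\in\mathcal Y_0$. Therefore
$$\omega(y)\le\frac{\sqrt{\alpha K}\,(\sqrt{2\ln N}+2)}{\sqrt{(2-o(1))\alpha K}},$$
which gives $2\omega(y)^2\le(\kappa+o(1))m$.

**Step-2. A simulated run.** Fix the algorithm's randomness, and answer its calls using $\mathcal Y_0$ alone. We may assume that its $m$ measurement vectors are orthonormal. Let $P$ be the orthogonal projection onto their span.

Since $u\sim\mathcal N(0,I)$, the successive measurement outcomes are i.i.d. standard Gaussian. Hence $\|Pu\|^2=(1+o(1))m$ with probability $1-o(1)$. Given the transcript, $(I-P)u$ is standard Gaussian on the orthogonal complement, and
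$$g_1\sim\mathcal N\big(\sqrt\alpha\,Pu,\ I-\alpha P\big).$$

The output $w$ is fixed by the transcript. The squared distance from a standard Gaussian vector to a fixed point stochastically dominates its squared norm. Thus $\|w-u\|^2\ge(1-o(1))K$ with probability $1-o(1)$.

**Step-3. The real run agrees with the simulated one.** With probability $1-o(1)$, the point $y$ has larger norm than every point of $\mathcal Y_0$. On this event, (21) shows that a query $q$ can return $y$ only if $q\ne0$ and $\langle q/\|q\|,g_1\rangle\ge r$.

Given the simulated transcript, this inner product has mean at most $x\|Pu\|$ and variance $1-x^2$, where
$$x=\sqrt\alpha\,\|Pq\|/\|q\|\le\sqrt\alpha .$$
So it reaches $r$ with probability at most $\exp\big(-((\sqrt\kappa-\sqrt\alpha)^2-o(1))m/2\big)$.

For $\alpha=1$ we use a sharper bound. If $Z$ is a standard Gaussian scalar, then
$$x\|Pu\|+\sqrt{1-x^2}\,Z\le\sqrt{\|Pu\|^2+Z^2}.$$
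The probability is therefore at most $\exp(-(\kappa-1-o(1))m/2)$.

A union bound over the $e^{cm}$ simulated queries shows that the two runs coincide with probability $1-o(1)$. ∎

### A.6 Technical Lemmas

We use three published facts.

**(F1) Gaussian concentration [23].** An $L$-Lipschitz function of a standard Gaussian vector differs from its median by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$. The same holds for its mean.

**(F2) Gaussian singular values [24].** Let $r\le k$. With probability at least $1-2e^{-t^2/2}$, all singular values of a $k\times r$ standard Gaussian matrix lie within $\sqrt r+t$ of $\sqrt k$.

**(F3) Hypercontractivity [25].** For $\varrho\in(0,1)$ and $Pf(x)=\mathbb Ef(\varrho x+\sqrt{1-\varrho^2}\,g)$,
$$\int f_1\,Pf_2\,d\gamma\le\|f_1\|_{L^{1+\varrho}(\gamma)}\,\|f_2\|_{L^{1+\varrho}(\gamma)}.$$

The next two lemmas are standard, and we include their proofs for completeness.

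**Lemma 1.** *Let $f:\mathbb R^K\to[0,1]$ be nonzero on a set of positive measure. For $\nu>0$, put $\widetilde f(x)=\mathbb Ef(x+\nu g)$. Then $\varphi=\sqrt{-2\ln\widetilde f}$ is $(1/\nu)$-Lipschitz.*

*Proof.* Put $b=\|x'-x\|/\nu$. A change of measure and Hölder's inequality give, for every $q>1$,
$$\widetilde f(x')\le\widetilde f(x)^{1-1/q}\,e^{(q-1)b^2/2}.$$
If $\varphi(x)>b>0$, take $q=\varphi(x)/b$ to obtain $\varphi(x')\ge\varphi(x)-b$. Otherwise this inequality is trivial. Now exchange $x$ and $x'$. ∎

**Lemma 2.** *Fix $\kappa>0$, and let $K=m^2$ and $N=\lfloor e^{\kappa m/2}\rfloor$. There is a set of at most $N-1$ unit vectors in $\mathbb R^K$ such that every unit vector has inner product at least $\sqrt{(\kappa-o(1))m/K}$ with one of them.*

*Proof.* Fix $0<\kappa'<\kappa$ and put $t=\sqrt{\kappa'm/K}$. For large $K$, a coordinate of a uniform unit vector has density at least $(1-x^2)^{K/2}$ at $x$. So the cap at level $t+1/K$ has measure at least
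$$K^{-1}\big(1-(t+2/K)^2\big)^{K/2}=e^{-(\kappa'+o(1))m/2}.$$

Take a $(1/K)$-net of the sphere with at most $(3K)^K$ points, and draw $N-1$ independent uniform unit vectors. The probability that the cap around some net point is empty is at most $(3K)^K\exp(-e^{cm})=o(1)$. Thus level $t$ is attained in every direction. Finally, let $\kappa'$ increase to $\kappa$ sufficiently slowly. ∎
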